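\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{On Equilibrium and Pre-Commitment in Risk-Averse Stochastic Auctions:
Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cory-Wright and Zakeri proved that a stochastic electricity auction with
finitely many scenarios, coherent risk measures and capped prices has an
equilibrium. We prove their theorem in full by applying Brouwer's theorem to
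one explicit map and checking one chain of inequalities. We also revisit their
two closed forms for optimal pre-commitment. These are false without further
hypotheses, although they always hold as one-sided bounds. Under stated
conditions on capacity, or on how payoffs vary with dispatch, we derive the
exact quantile levels from the risk of a single event, and determine when they
equal the printed ones.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A thermal plant must prepare its output hours before the wind is known, and it
pays for any later change of plan. Stochastic dispatch \cite{PZP} prices this
cost by clearing the market in three steps:
\begin{enumerate}
\item Each generator fixes a pre-commitment setpoint.
\item A scenario for renewable supply is revealed.
\item Real-time prices are set, and generators adjust their output.
\end{enumerate}
With risk-neutral participants, an equilibrium comes from a single stochastic
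program. A similar reduction is available when risk-averse participants can
trade every risk \cite{RS}. Without such trading each generator weighs the
scenarios in its own way, and there can be several isolated equilibria
\cite{GLP}.

Cory-Wright and Zakeri \cite{CZ} analyse this market. Their one theorem
\cite[Theorem~7]{CZ} says that an equilibrium exists under a price cap. They
first prove a lemma which bounds each generator's strategy set, and then
invoke Rosen's theorem on concave games \cite{Rosen}, which rests on
Kakutani's theorem for set-valued maps. They go on to state closed forms for
the optimal setpoint, without and with risk trading
\cite[Propositions~9 and~14]{CZ}, obtained by differentiating the objective of
a risk-averse newsvendor \cite{CR,CRZ}. We ask: \textit{How much of this
machinery do the results need?}

Our answer uses several known ideas. Existence results for related investment
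models appear in \cite{AMS,MERS}. Geanakoplos \cite{Gea} replaces Kakutani's
theorem by Brouwer's in concave games, using penalized best responses. The
projection step below is the standard proof of the Hartman--Stampacchia
theorem \cite{HS}. Treating worst-case probabilities as equilibrium variables
is also standard; see \cite{RS} and \cite[Lemma~1]{GS}. On the newsvendor
side, the distorted critical fractile is known for a constant price and a
single spectral risk measure \cite{Fich}, and our Lemma~\ref{lem:event} is a
case of comonotone additivity \cite{Schm}.

\subsection{Contributions and Structure}

Our contributions are $(a)$ a direct proof of the existence theorem at full
strength and $(b)$ a correction of the closed forms, with a derivative-free
proof.

For $(a)$, we make the marginal cost of deviating a variable of its own,
alongside the worst-case probabilities. Each generator's problem then splits
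into linear problems on intervals. This removes the boundedness lemma, Rosen's
theorem, and all use of best-response maps. It also shows that the dispatch is
optimal in every scenario, even one which the generator's risk measure
ignores.

For $(b)$, we do not prove the two propositions as printed, because
Remark~\ref{rem:counter} refutes them. We prove their valid halves in general,
and exact formulas under explicit hypotheses. Without risk trading, the exact
formula covers every generator with constant capacity and positive deviation
costs in the equilibrium from $(a)$, provided that its risk measure has the
mean-risk form used in \cite{CZ}. In particular it allows random prices,
whereas the derivation in \cite{CZ} holds the price constant.

The remainder is arranged as follows:
\begin{itemize}
\item Section~\ref{sec:back} describes the model and the two classical
theorems that we use.
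\item Section~\ref{sec:main} proves existence, and then characterizes
pre-commitment without and with risk trading. The characterizations are proved
in the appendix.
\end{itemize}

\section{Background}\label{sec:back}

\subsection*{Notation}

The set $\Omega$ of scenarios is finite unless we say otherwise. Generator $i$
sits at node $j(i)$, and $\mathcal T(n)$ is the set of generators at node $n$.
The generator has marginal cost $c_i$, capacity $G_i(\omega)\ge0$, and upward
and downward deviation costs $r_{u,i},r_{v,i}\ge0$. Node $n$ has demand
$D_n(\omega)$ and price $\lambda_n(\omega)$, and
$m_i=\lambda_{j(i)}-c_i$ is generator $i$'s margin. The flow $F(\omega)$ lies
in a non-empty compact convex set $\mathcal F$ and injects $\tau_n(F(\omega))$
into node $n$. The map $\tau$ is linear, as in the DC model;
Remark~\ref{rem:losses} covers concave $\tau$.

We write $y_+=\max(y,0)$, and $F_Z^{-1}$ for the left-continuous quantile
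function of $Z$. A number $x$ is a \emph{$t$-quantile} of $X$ if
$\PP(X<x)\le t\le\PP(X\le x)$. When it is unique, it equals $F_X^{-1}(t)$.

\subsection{Profit Under the Stochastic Dispatch Mechanism (SDM)}

A \emph{plan} for generator $i$ is a setpoint $x\ge0$ and a dispatch
$0\le X(\omega)\le G_i(\omega)$. The deviations $U,V\ge0$ in \cite{CZ} satisfy
$U-V=X-x$, and we fix them at their cheapest values, $(X-x)_+$ and $(x-X)_+$.
The profit in each scenario is then
\begin{equation}\label{eq:profit}
\begin{aligned}
\Pi_i(x,X)&=m_iX-r_{u,i}(X-x)_+-r_{v,i}(x-X)_+\\
&=\min_{-r_{v,i}\le\sigma\le r_{u,i}}\big[(m_i-\sigma)X+\sigma x\big].
\end{aligned}
\end{equation}
Up to sign, $\sigma$ is the nonanticipativity multiplier of
\cite[Section~2]{CZ}. We call $X$ \emph{ex post optimal} if, given $x$, it
maximizes this profit in every scenario.

\subsection{On Fixed Points and Saddle Points}

The existence proof uses only \emph{Brouwer's theorem}: a continuous map from
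a non-empty compact convex subset of $\mathbb R^k$ to itself has a fixed point.

The closed forms use the \emph{minimax theorem} \cite{Fan}, solely to select a
measure from a risk set. It says that if $Y$ is convex, $\mathcal D$ is
compact and convex, and $f:Y\times\mathcal D\to\mathbb R$ is convex in $y$ and
continuous and affine in $\mu$, then $\inf_y\max_\mu f=\max_\mu\inf_y f$.

\section{The Two Risk-Averse Auctions}\label{sec:main}

As in \cite{CZ}, coherent risk measures \cite{ADEH} are given in dual form. We
apply them to profits, and smaller values are better.

\begin{definition}
Generator $i$'s coherent risk measure is
$\rho_i(Z)=-\min_{Q\in\mathcal Q_i}\E_Q[Z]$, where $\mathcal Q_i$ is a
non-empty compact convex set of probability vectors on $\Omega$.
\end{definition}

\subsection{SDM Without Risk Trading}

A solution of the risk-averse equilibrium problem RAEQ consists of prices,
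flows and plans which simultaneously solve the problems of the auctioneer, the
system operator and the generators:
\begin{align*}
\text{MC}(\omega):\quad&\max_{\lambda(\omega)}\ \sum_n\lambda_n(\omega)
 \Big(D_n(\omega)-\sum_{i\in\mathcal T(n)}X_i(\omega)-\tau_n(F(\omega))\Big),\\
\text{PISO}(\omega):\quad&\max_{F(\omega)\in\mathcal F}\
 \sum_n\lambda_n(\omega)\tau_n(F(\omega)),\\
\text{RAP}(i):\quad&\max_{\text{plans }(x_i,X_i)}\
 -\rho_i\big(\Pi_i(x_i,X_i)\big).
\end{align*}
The price cap is \cite[Assumption~6]{CZ}, in the form in which that paper's
proof uses it.

\begin{assumption}\label{as:cap}
The auctioneer chooses each $\lambda_n(\omega)$ from $[0,\mathrm{VOLL}]$,
where VOLL is the value of lost load.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:cap}, RAEQ has a solution. It can be chosen so that
every generator's dispatch is ex post optimal.
\end{theorem}

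\begin{proof}
Fix $M>\max_{i,\omega}G_i(\omega)$, and give each variable a range and a
direction:
\[
\begin{array}{clll}
\toprule
\text{Row}&\text{Variable }z&\text{Range}&\text{Direction }d\\
\midrule
1&\lambda_n(\omega)&[0,\mathrm{VOLL}]&
 D_n(\omega)-\sum_{i\in\mathcal T(n)}X_i(\omega)-\tau_n(F(\omega))\\
2&F(\omega)&\mathcal F&\tau^\top\lambda(\omega)\\
3&\sigma_i(\omega)&[-r_{v,i},r_{u,i}]&X_i(\omega)-x_i\\
4&X_i(\omega)&[0,G_i(\omega)]&m_i(\omega)-\sigma_i(\omega)\\
5&x_i&[0,M]&\E_{Q_i}[\sigma_i]\\
6&Q_i&\mathcal Q_i&-\Pi_i(x_i,X_i)\\
\bottomrule
\end{array}
\]
Simultaneously replace each $z$ by the point of its range nearest to $z+d$.
This maps the product of the ranges continuously to itself, so it has a fixed
point. There $z$ is nearest to $z+d$, which means that
$\langle d,z'-z\rangle\le0$ for all $z'$ in its range. Thus \emph{each
variable maximizes the linear function $\langle d,\cdot\rangle$ over its
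range}.

Rows 1 and 2 now say that MC$(\omega)$ and PISO$(\omega)$ are solved. Fix a
generator and drop its index. We have $\E_Q[\sigma]\le0$: this follows from
row~5 if $x<M$, while if $x=M$ then row~3 gives $\sigma\equiv-r_v$. Hence $x$
maximizes $x'\E_Q[\sigma]$ over all $x'\ge0$. For every plan $(x',X')$,
\begin{align*}
-\rho(\Pi(x',X'))
&\le\E_Q[(m-\sigma)X'+\sigma x']
 &&\text{by \eqref{eq:profit} and }Q\in\mathcal Q\\
&\le\E_Q[(m-\sigma)X+\sigma x]&&\text{by rows 4 and 5}\\
&=\E_Q[\Pi(x,X)]&&\text{by row 3}\\
&=-\rho(\Pi(x,X))&&\text{by row 6.}
\end{align*}
So $(x,X)$ solves RAP. Finally, \eqref{eq:profit} and rows 3 and 4 give
$\Pi(x,X')\le(m-\sigma)X'+\sigma x\le\Pi(x,X)$ in every scenario.
\end{proof}

\begin{remark}\label{rem:losses}
\textbf{Line losses are allowed.} Suppose that each $\tau_n$ is only
continuous and concave, and let $b_n=\min_{\mathcal F}\tau_n$. Apply the
theorem with the identity in place of $\tau$, and with the compact convex set
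$\{s:b\le s\le\tau(F)\text{ for some }F\in\mathcal F\}$ in place of
$\mathcal F$. In each scenario choose $F$ with $\tau(F)\ge s$. The new set
contains $\tau(\mathcal F)$, so $F$ solves PISO, and $\tau_n(F)=s_n$ wherever
$\lambda_n>0$. At the other nodes, extra supply leaves the price $0$ optimal.
\end{remark}

We turn to the closed forms. From here on $\Omega$ may be any probability
space, and all profits are integrable. We consider a generator with
$r_u,r_v>0$, and put $r=r_u+r_v$ and $\theta=r_u/r$. A risk-neutral generator
would pre-commit a $\theta$-quantile of its dispatch.

Following \cite{CZ}, we take a coherent risk measure in the mean-risk form of
Kusuoka's representation \cite{Kus}:
\begin{equation}\label{eq:rho}
\rho=\max_{\mu\in\mathcal D}\rho_\mu,\qquad
\rho_\mu(Z)=-\E[Z]+\kappa\int q_\beta[Z]\,\mu(d\beta),
\end{equation}
where $\kappa\ge0$, $\mathcal D$ is a non-empty convex set of probability
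measures on $[0,1]$, and
\begin{equation}\label{eq:q}
q_\beta[Z]=\inf_\eta\E\big[\max\{(1-\beta)(\eta-Z),\beta(Z-\eta)\}\big]
=\beta\E[Z]-\int_0^\beta F_Z^{-1}(s)\,ds.
\end{equation}
(For $0<\beta<1$ the infimum is attained at $\eta=F_Z^{-1}(\beta)$.) Since
$q_\beta[Z]$ is continuous in $\beta$, we may take $\mathcal D$ weakly closed,
and hence compact. The statements in \cite{CZ} display a further factor
$1/\beta$ in the integral, but their computations drop it. We follow the
computations, and Remark~\ref{rem:counter} addresses both conventions.

Each $\rho_\mu$ is itself coherent. It is sublinear and translation
equivariant by \eqref{eq:q}, and it is monotone because
$\rho_\mu(Z+H)\le\rho_\mu(Z)+\rho(H)\le\rho_\mu(Z)$ for $H\ge0$.

Say that $\mu\in\mathcal D$ \emph{supports} an optimal decision with profit
$Z$ if $\rho_\mu(Z)=\rho(Z)$ and the decision is also optimal for $\rho_\mu$.
Such a measure exists in every problem below. Indeed, profit is concave in the
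decision, so the minimax theorem gives a $\mu$ for which the optimal value of
$\rho_\mu$ equals $\rho(Z)$, and $\rho(Z)\ge\rho_\mu(Z)$. If the maximizer in
\eqref{eq:rho} is unique, as the proofs in \cite{CZ} assume, then $\mu$ is
that maximizer.

Given $\mu$, define
\[
\bar\beta=\int\beta\,\mu(d\beta),\qquad L=1+\kappa(1-\bar\beta),
\]
\[
g(p)=p+\kappa\int\big(\min(p,\beta)-p\beta\big)\,\mu(d\beta)
=Lp-\kappa\int(p-\beta)_+\,\mu(d\beta).
\]
The function $g$ is continuous and concave on $[0,1]$, with $g(0)=0$ and
$g(1)=1$. Hence, for $0<a<1$, the equation $g(p)=a$ has a unique root $t(a)$,
and $g(p)-a$ has the sign of $p-t(a)$. The two expressions for $g$ give
$p\le g(p)\le Lp$, and
\begin{equation}\label{eq:t}
\frac aL\le t(a)\le a,\qquad
t(a)=\frac aL\iff\kappa\,\mu\big([0,a/L)\big)=0.
\end{equation}
The next result replaces \cite[Proposition~9]{CZ}.

\begin{proposition}\label{prop:no}
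Let the generator have the risk measure \eqref{eq:rho}, and let $x$ be an
optimal setpoint for a given dispatch $X\ge0$, supported by $\mu$. Then
$\PP(X\le x)\ge t(\theta)\ge\theta/L$. Moreover, $x$ is a $t(\theta)$-quantile
of $X$ in each of the following cases:
\begin{itemize}
\item[(i)] $(m-r_u)X$ is a nondecreasing function of $X$, as it is for a
constant margin $m\ge r_u$.
\item[(ii)] Prices are arbitrary, the capacity $G$ is constant, $X$ is ex post
optimal, and $(x,X)$ is a solution of RAP supported by $\mu$.
\end{itemize}
The level $t(\theta)$ equals the printed level
\[
\frac\theta L=\frac{r_u}{(r_u+r_v)(1+\kappa(1-\bar\beta))}
\]
if and only if $\kappa=0$ or $\mu$ has no mass below $\theta/L$.
\end{proposition}

\begin{proof}
See \ref{app:no}.
\end{proof}

Since $t(\theta)\le\theta$, risk aversion weakly lowers the quantile level in
cases (i) and (ii). This is the effect described in \cite[Corollary~10]{CZ}.

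\subsection{SDM With Risk Trading}

With a complete market in Arrow--Debreu securities, the participants act as a
single risk-averse planner \cite{RS}. As in \cite[Proposition~14]{CZ}, we start
from the planner's problem. For a given dispatch $X\ge0$, the planner chooses
setpoints $y\ge0$ to minimize $\rho(-C_y)$, where
\[
C_y=\sum_k\big(c_kX_k+r_{u,k}(X_k-y_k)_++r_{v,k}(y_k-X_k)_+\big).
\]

\begin{proposition}\label{prop:yes}
Let the planner have the risk measure \eqref{eq:rho}, and let $x$ be optimal
and supported by $\mu$. Let generator $i$ have $r_{u,i},r_{v,i}>0$, and put
$\theta=r_{u,i}/(r_{u,i}+r_{v,i})$. Then
\[
\PP(X_i<x_i)\le1-t(1-\theta)\le1-(1-\theta)/L.
\]
Suppose also that $c_k\ge r_{v,k}$ for all $k$, and that all dispatches are
nondecreasing functions of one random variable, such as net demand. Then $x_i$
is a $(1-t(1-\theta))$-quantile of $X_i$. This level equals the printed level
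\[
1-\frac{1-\theta}L=
\frac{r_{u,i}+(r_{u,i}+r_{v,i})\kappa(1-\bar\beta)}
     {(r_{u,i}+r_{v,i})(1+\kappa(1-\bar\beta))}
\]
if and only if $\kappa=0$ or $\mu$ has no mass below $(1-\theta)/L$.
\end{proposition}

\begin{proof}
See \ref{app:yes}.
\end{proof}

The derivation in \cite{CZ} treats one generator's cost in isolation, and in
that setting the condition on the dispatches is automatic. Since
$1-t(1-\theta)\ge\theta$, under the stated hypotheses the planner's quantile
level is at least the risk-neutral one, as in \cite[Corollary~15]{CZ}.

\begin{remark}\label{rem:counter}
\textbf{The printed formulas need extra hypotheses.} Let $X$ be uniform on
$\{1,\dots,10\}$, with $r_u=r_v=\kappa=1$ and $\mathcal D=\{\delta_{1/4}\}$.
Then $\rho$ is coherent, $g(p)=\frac34p+\min(p,\frac14)$, $L=\frac74$ and
$t(\frac12)=\frac13$. By the two propositions, the optimal setpoint is $4$ for
a generator with constant margin $2$, and $7$ for a planner with this one
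generator and $c=1$. The printed formulas give $F_X^{-1}(\frac27)=3$ and
$F_X^{-1}(\frac57)=8$. Keeping the factor $1/\beta$ does not repair them: it
amounts to taking $\kappa=4$ in \eqref{eq:rho}, and moves the true optima to
$2$ and $9$.

A hypothesis such as (i) or (ii) is needed too. Keep $\kappa=1$, and take a
wind farm with $X=G$ and $mX=40-2X$. Its margin is at least $2$, so full
output is optimal. For any setpoint $y$, its profit $40-2X-|X-y|$ decreases
with $X$. The reflection in \ref{app:yes} therefore gives the setpoint $7$,
which exceeds every risk-neutral setpoint in $[5,6]$.
\end{remark}

\section{Conclusion}

Once deviations carry their own price, the existence of a price-capped
equilibrium on finitely many scenarios follows from one application of
Brouwer's theorem and four lines of verification. The pre-commitment formulas
reduce to the risk $g(p)$ of losing one unit on an event of probability $p$.
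The levels printed in \cite{CZ} result from replacing $g(p)$ by $Lp$. They are
always one-sided bounds, and under the hypotheses of
Propositions~\ref{prop:no} and~\ref{prop:yes} they are exact whenever the two
functions agree at the critical level.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:no}}\label{app:no}

Call an event $E$ a \emph{lower tail} of $Z$ if $Z(\omega)\le Z(\omega')$
whenever $\omega\in E$ and $\omega'\notin E$.

\begin{lemma}\label{lem:event}
For every event $E$ and every $\delta\ge0$,
\[
\rho_\mu\big(Z+\delta(\theta-\one_E)\big)
\le\rho_\mu(Z)+\delta\big(g(\PP(E))-\theta\big),
\]
with equality if $E$ is a lower tail of $Z$.
\end{lemma}

\begin{proof}
Let $p=\PP(E)$. The quantile function of $-\one_E$ is $-\one_{(0,p]}$, so
\eqref{eq:q} gives $\rho_\mu(-\one_E)=g(p)$. The inequality follows by
sublinearity. If $E$ is a lower tail, subtracting $\delta$ on $E$ preserves
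the order of the outcomes, so $Z-\delta\one_E$ has quantile function
$F_Z^{-1}-\delta\one_{(0,p]}$. Equality follows, because $\rho_\mu$ is linear
in the quantile function.
\end{proof}

\begin{lemma}\label{lem:quant}
Let $A$ and $X$ be integrable, let $Z_y=A-r_u(X-y)_+-r_v(y-X)_+$, and let $x$
minimize $\rho_\mu(Z_y)$ over $y\in\mathbb R$. Then
$\PP(X\le x)\ge t(\theta)$. If $\{X\le y\}$ is a lower tail of $Z_y$ for each
$y<x$, then also $\PP(X<x)\le t(\theta)$.
\end{lemma}

\begin{proof}
We have $Z_y-Z_x=r\int_x^y(\theta-\one_{\{X\le s\}})\,ds$, and the integrand
is nonincreasing in $s$. Hence, for $y$ on either side of $x$,
\[
Z_y-Z_x\ge r(y-x)\big(\theta-\one_{\{X\le y\}}\big).
\]
Apply monotonicity and Lemma~\ref{lem:event}, using its inequality at $Z_x$
when $y>x$ and its equality at $Z_y$ when $y<x$. In both cases
\[
0\le\rho_\mu(Z_y)-\rho_\mu(Z_x)\le r(y-x)\big(g(\PP(X\le y))-\theta\big).
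\]
Thus $\PP(X\le y)\ge t(\theta)$ for $y>x$ and, under the tail hypothesis,
$\PP(X\le y)\le t(\theta)$ for $y<x$. Let $y\to x$.
\end{proof}

To prove the proposition, take $A=mX$. As $X\ge0$, negative setpoints are
dominated by $0$, so $x$ is optimal over $\mathbb R$. Lemma~\ref{lem:quant}
gives the first claim, and \eqref{eq:t} gives the comparisons with $\theta/L$.
Next, note that
\begin{equation}\label{eq:Zy}
Z_y=(m-r_u)X+r_uy-r(y-X)_+.
\end{equation}
In case (i) this is a nondecreasing function of $X$, so the tail hypothesis
holds and Lemma~\ref{lem:quant} applies.

In case (ii), let $E=\{X<x\}$. We must show that $\PP(E)\le t(\theta)$, and
may assume that $x>0$. Also $x\le G$, since otherwise lowering $x$ to $G$ is a
sure gain. Compare $(x,X)$ with the plan $(0,G\one_{\{m>r_u\}})$, whose profit
is $Z'=G(m-r_u)_+\ge0$. By \eqref{eq:Zy}, $Z_x\le Z'+r_ux$ everywhere. On $E$,
output could be raised at a marginal gain of $m+r_v$, so ex post optimality
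forces $m\le-r_v$. There $Z'=0$ and $Z_x=(m+r_v)X-r_vx\le-r_vx$. Hence $E$ is
a lower tail of $Z'$, and $Z_x\le Z'+rx(\theta-\one_E)$. By
Lemma~\ref{lem:event},
\[
0\ge\rho_\mu(Z_x)-\rho_\mu(Z')\ge rx\big(g(\PP(E))-\theta\big),
\]
so $\PP(E)\le t(\theta)$. \qed

\subsection{Proof of Proposition~\ref{prop:yes}}\label{app:yes}

Fix $y_k=x_k$ for $k\ne i$, and change the signs of $X_i$ and $y_i$. Then
$-C_y$ has the form in Lemma~\ref{lem:quant}, with dispatch $-X_i$, setpoint
$-y_i$, and the two deviation costs exchanged, so that $\theta$ becomes
$1-\theta$. As before, the constraint $y_i\ge0$ can be dropped. The lemma gives
$\PP(X_i\ge x_i)\ge t(1-\theta)$, which is the first claim.

Under the additional hypotheses, each summand of $C_y$ is nondecreasing in
$X_k$. So $C_y$ and $X_i$ are nondecreasing functions of the same random
variable, and $\{X_i\ge y_i\}$ is a lower tail of $-C_y$. The lemma now also
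gives $\PP(X_i>x_i)\le t(1-\theta)$, so $x_i$ is a $(1-t(1-\theta))$-quantile.
The comparisons with the printed level are \eqref{eq:t} with $a=1-\theta$.
\qed

\end{document}
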